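# Square This: Counting Cases in Integer Synthesis with Uncomputable Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synthesis specification may mention uncomputable symbols, which the synthesized program must not use. Hozzová and Bjørner solve such specifications by building a list of cases, adding one witness term per iteration. We determine how long this list has to be in linear integer arithmetic. We give a total specification with one input, one output and $O(n)$ atoms that needs $2^{\Omega(2^n)}$ cases, unless some witness contains more than $2^{n-1}$ divisions or branchings. Conditions and constants are unrestricted. For one output, a fixed number $b\ge1$ of uncomputable constants, $m$ atoms, and coefficients of $\ell\ge100b^2\log^2m$ bits, the worst case is $2^{\Theta(m^b\ell)}$ cases. This holds whether a witness may use one division or a small constant times $m^b$ of them. In contrast, specifications with unique solutions can be solved in singly exponential time. Finally, it is undecidable whether one case with one division suffices.

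## I. Introduction

Functional synthesis turns a logical relation between inputs and outputs into a program. *Uncomputable* symbols [2] may occur in the relation but not in the program. Hozzová and Bjørner [1] treat them as universally quantified, so that the task is to find a witness for $y$ in $\forall\boldsymbol x.\exists y.\forall\boldsymbol u.\,\Phi$. Their algorithm repeatedly projects away $\boldsymbol u$, extracts a witness term for $y$, and appends it to a list of cases. Most of their benchmarks are in linear integer arithmetic (LIA). They give no bound on the number of iterations, and we ask how small better projections could make it.

Recent results suggest a singly exponential answer. Without uncomputables, exponentially many candidates, each an affine function with one division, always suffice [3]. A block of quantifiers such as $\forall\boldsymbol u$ can also be eliminated in singly exponential time [4]. The resulting formula may have a doubly exponential period [5], but a long period does not force many cases. For instance, let $\Lambda$ be the least common multiple of the positive integers below $2^n$. The task "find a multiple of $\Lambda$ above $x$" is solved by the single term $\Lambda\cdot((x\operatorname{div}\Lambda)+1)$.

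We show that the answer is nevertheless doubly exponential, unless the witnesses themselves contain exponentially many operations. The reason is that a program with few cases and few divisions preserves additive relations on a dense set of inputs. Uncomputables let a short specification forbid this.

*Contributions.* All our results concern LIA. An *operation* is a division by a constant or a two-way branching. Affine arithmetic is free.

1. We give an explicit total specification with $O(n)$ atoms for which every realizer with $K$ cases and at most $s$ operations per witness has $\log K+s\ge0.7\cdot2^n$, for large $n$ (Section III).
2. For one output and fixed $b\ge1$, we prove the tight bound $2^{\Theta(m^b\ell)}$ on the number of cases (Section IV). It holds for $\ell\ge100b^2\log^2m$ and $1\le s\le c_bm^b$, where $c_b>0$ depends only on $b$. Thus each uncomputable constant raises the degree of the exponent by exactly one.
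3. We show that singly exponential time suffices if the number of correct outputs per input is bounded, in particular if solutions are unique (Section V).
4. We show that the least number of cases is not computable when each witness may use one division, already with two uncomputables (Section VI).

The limit on $s$ in the first two results is necessary. Our examples have one-case realizers with sufficiently many divisions, and we do not claim a doubly exponential bound on the size of arbitrary programs.

## II. Preliminaries

All variables range over $\mathbb Z$, and logarithms are to base 2. For a constant $c\ge1$ we write $t\operatorname{div}c$ for $\lfloor t/c\rfloor$.

A *specification* $\Phi$ is a Boolean combination of linear inequalities with integer coefficients, called *atoms*. Its variables are the inputs $\boldsymbol x$, the output $y$, and the uncomputables $\boldsymbol u$. The output is a single variable except in Section V. An equality counts as two atoms. A *$(b,m,\ell)$-specification* has $b$ uncomputables, at most $m$ atoms, and coefficients and constant terms of absolute value at most $2^\ell$, where $m,\ell\ge1$. By $|\Phi|$ we denote the length of $\Phi$ in bits.

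An output is *correct* for an input if $\forall\boldsymbol u.\Phi$ holds. The specification is *total* if every input has a correct output. As in [1], a *solution* is a pair $\langle C,R\rangle$. Here $C$ is a quantifier-free formula that holds exactly on the inputs having a correct output, and the *realizer* $R$ is a program that returns a correct output on these inputs.

**Definition 1 (Witnesses and Programs).** *A* witness with $s$ operations *computes values $g_1,\dots,g_s$ in turn, each by one of the rules*

$$g_j:=\lambda_j\operatorname{div}c_j\qquad\text{or}\qquad g_j:=\mathtt{ite}(F_j,\lambda_j,\lambda_j').$$

*Here $\lambda_j,\lambda_j'$ are integer affine functions of $\boldsymbol x,g_1,\dots,g_{j-1}$, and $F_j$ is a condition on $\boldsymbol x$. The witness returns an integer affine function of $\boldsymbol x,g_1,\dots,g_s$. A* $(K,s)$-program *has the form*

$$\mathtt{case}\ C_1:r_1;\ \dots\ \mathtt{case}\ C_{K-1}:r_{K-1};\ \mathtt{default}:r_K,$$

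*where each $r_i$ is a witness with at most $s$ operations.*

Each of mod, max, min and abs costs one operation, and shared subterms are counted once. Constants may be arbitrarily large. In our lower bounds, the conditions $C_i$ and $F_j$ may be arbitrary predicates. In our upper bounds, the $C_i$ are quantifier-free formulas with divisibility constraints, and witnesses do not branch.

## III. A Doubly Exponential Number of Cases

### A. Programs Are Piecewise Additive

**Definition 2 (Additivity).** *A function $f$ is* $k$-additive *on $X\subseteq\mathbb Z$ if, for all $x_1,\dots,x_k,x_1',\dots,x_k'\in X$,*

$$\sum_i x_i=\sum_i x_i'\quad\Longrightarrow\quad\sum_i f(x_i)=\sum_i f(x_i').$$

Such maps are known as Freiman homomorphisms of order $k$.

*Example 1.* The term $x\operatorname{div}2$, which solves the halving benchmark of [1], is not 2-additive on $\mathbb Z$, as $0+2=1+1$ shows. It is 2-additive on the even numbers, and also on the odd numbers.

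We extend this observation to all programs by sorting inputs according to fractional parts, a device familiar from Ruzsa's modelling lemma [6, Ch. 5].

**Proposition 3.** *Let $R$ be a $(K,s)$-program with one input, and let $k\ge2$. Then $\mathbb Z$ can be partitioned into at most $Kk^s$ classes, on each of which $R$ is $k$-additive.*

*Proof.* The class of $x$ records the case selected on $x$, together with one label for each operation of that case's witness. The label of a branching is the truth value of $F_j$. For a division, write $\lambda_j/c_j=g_j+\theta_j$ with $0\le\theta_j<1$, and use the label $\lfloor k\theta_j\rfloor$. This gives at most $Kk^s$ classes.

Take two $k$-tuples from one class that have equal sums. We show by induction on $j$ that $g_j$ has the same sum over both tuples. By the induction hypothesis, this holds for every affine function of $x,g_1,\dots,g_{j-1}$. For a branching, $g_j$ agrees with one such function on the whole class. For a division, the two sums of $\lambda_j/c_j$ are equal. The two sums of $\theta_j$ differ by less than 1, since all values of $\theta_j$ lie in one half-open interval of length $1/k$. So the two sums of $g_j$ are integers that differ by less than 1, and they are equal.

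The returned value is affine in $x,g_1,\dots,g_s$, so its sums are equal too. ∎

### B. Modular Squaring

*Example 2.* We specify that $y\equiv x^2\pmod q$ for every $q$ with $1\le q<2^n$.

Products with an $n$-bit factor can be expressed by $O(n)$ atoms, as in [5]. For uncomputables $\alpha_i,w_i$ and a term $z$, the formula

$$w_0=0\ \wedge\ \bigwedge_{i=1}^n\big((\alpha_i=0\wedge w_i=2w_{i-1})\vee(\alpha_i=1\wedge w_i=2w_{i-1}+z)\big)$$

defines $w_n$ as $z$ times the number with binary digits $\alpha_1\dots\alpha_n$.

Take two vectors of $n$ uncomputable bits, representing numbers $q$ and $\rho$, and two further uncomputables $v,v'$. Five copies of the formula define variables holding $q$, $\rho$, $qv$, $qv'$ and $\rho^2$. We name these variables by their values and let $\mathit{Def}$ be the conjunction of the five copies. Put

$$\Phi_n:=\big(\mathit{Def}\wedge x=qv+\rho\big)\implies\neg\big(0<y-\rho^2-qv'<q\big).$$

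For $q=0$ the conclusion is trivial. For $q\ge1$ it holds for all $v'$ exactly when $y\equiv\rho^2\pmod q$. The premise forces $\rho\equiv x\pmod q$, and it can be met with $\rho=x\bmod q$. Hence $\forall\boldsymbol u.\Phi_n$ has the intended meaning.

The specification has $O(n)$ atoms with coefficients in $\{0,\pm1,\pm2\}$. It is total, since $x^2$ is a correct output.

**Proposition 4 (Cases versus Operations).** *For all sufficiently large $n$, every $(K,s)$-program realizing $\Phi_n$ satisfies $\log K+s\ge0.7\cdot2^n$.*

*Proof.* Let $P$ be the product of the odd primes below $2^n$, and let $\omega$ be their number. By Proposition 3, the program is 2-additive on some $X\subseteq\{0,\dots,P-1\}$ with $|X|\ge P/(K2^s)$.

Suppose that $x_1+x_2=x_3+x_4$ with all $x_i\in X$. Additivity and correctness give

$$0\equiv x_3^2+x_4^2-x_1^2-x_2^2=2(x_3-x_1)(x_3-x_2)\pmod P.$$

So modulo each prime factor of $P$, the number $x_3$ is congruent to $x_1$ or to $x_2$. By the Chinese remainder theorem, $x_1$ and $x_2$ leave at most $2^\omega$ possibilities for $x_3$.

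Thus every integer is the sum of at most $2^\omega$ ordered pairs from $X$. There are fewer than $2P$ possible sums, so $|X|^2\le2^{\omega+1}P$. Therefore

$$(K2^s)^2\ge P/2^{\omega+1}.\tag{1}$$

By the prime number theorem, $\log P=(\log e+o(1))2^n$ and $\omega=o(2^n)$. The claim follows because $\tfrac12\log e>0.72$. ∎

Algorithm 1 of [1] adds at most one case per iteration. If its witnesses have at most $2^{n-1}$ operations, it therefore needs at least $2^{0.2\cdot2^n}$ iterations to solve $\Phi_n$. This holds for every choice of models, cores and projections. The same bound holds with a single uncomputable *function* symbol $g$: replace the $i$-th uncomputable by $g(i)$.

**Remark 5.** At the other extreme, $K=1$, Proposition 4 says that every circuit for $\Phi_n$ has at least $0.7\cdot2^n$ divisions and branchings, however long its constants are. Exponentially many also suffice. With $\Lambda$ as in Section I, the number $x\bmod\Lambda$ has $O(2^n)$ bits $\xi_i$, each obtainable with two further divisions. Its square is $\sum_{i,j}2^{i+j}((\xi_i+\xi_j)\operatorname{div}2)$, which is a correct output.

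## IV. The Cost of Each Uncomputable Symbol

Example 2 uses $\Theta(n)$ uncomputables. We now determine how the number of cases depends on their number $b$.

### A. Upper Bound

For $b\ge1$, put

$$S:=\binom{m+b}{b},\qquad\Delta:=(b2^\ell)^b.$$

An $m\times b$ matrix has $S$ square submatrices, counting the empty one, whose determinant is 1. If the entries are at most $2^\ell$ in absolute value, then all subdeterminants are at most $\Delta$ in absolute value.

We use the proximity theorem of Cook, Gerards, Schrijver and Tardos [7], [8, Thm. 17.2]. Let $A$ be an integer matrix with $b$ columns and subdeterminants at most $\Delta$ in absolute value. The theorem says that if $A\boldsymbol u\le\boldsymbol\beta$ has an integer solution, then every rational solution is within $\ell_\infty$-distance $b\Delta$ of an integer solution.

The following projection is essentially that of [4]. We include the proof because we need the bound on $M$.

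**Proposition 6 (Universal Projection).** *Let $\Phi$ be a $(b,m,\ell)$-specification with $b\ge1$ and any number of outputs. Then $\forall\boldsymbol u.\Phi$ is equivalent to a Boolean combination $\Psi$ of*

1. *at most $mS\Delta^{O(b)}$ inequalities with integer coefficients bounded by $\Delta^{O(1)}$, and*
2. *divisibility constraints whose moduli all divide one number $M\le\Delta^S$.*

*The formula $\Psi$ is computable in time $2^{|\Phi|^{O(1)}}$.*

*Proof.* Let $\boldsymbol z$ collect the inputs and outputs, and write the atoms as the rows of $A\boldsymbol u\le\boldsymbol\beta(\boldsymbol z)$. Fix $\boldsymbol z$, and suppose that some $\boldsymbol u$ falsifies $\Phi$. Form a system from the atoms that are true at $\boldsymbol u$, together with $A_i\boldsymbol u\ge\beta_i(\boldsymbol z)+1$ for each false atom $i$. Every integer solution of this system falsifies $\Phi$.

A minimal face of the system contains a rational point $\boldsymbol u^*$ of the following form. For some nonsingular square submatrix $A_{IJ}$ and some $\boldsymbol\epsilon\in\{0,1\}^I$,

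$$\boldsymbol u^*_J=A_{IJ}^{-1}(\boldsymbol\beta_I(\boldsymbol z)+\boldsymbol\epsilon),$$

and the other coordinates are zero. Let $\delta:=|\det A_{IJ}|$. By proximity, the system has an integer solution $t(\boldsymbol z)=\boldsymbol u^*+\boldsymbol w/\delta$, where $\boldsymbol w\in\mathbb Z^b$ and $\|\boldsymbol w\|_\infty\le b\Delta^2$.

The choices of $I,J,\boldsymbol\epsilon,\boldsymbol w$ give at most $S2^b(2b\Delta^2+1)^b$ affine maps $t$. We have shown that $\forall\boldsymbol u.\Phi$ is equivalent to

$$\Psi:=\bigwedge_t\big(t(\boldsymbol z)\in\mathbb Z^b\implies\Phi[t(\boldsymbol z)/\boldsymbol u]\big).$$

By Cramer's rule, $\delta t$ has integer coefficients bounded by $\Delta^{O(1)}$. So each premise consists of divisibility constraints modulo $\delta$, and multiplying by $\delta$ clears the denominators in the conclusion. We take for $M$ the product of the numbers $\delta$ over all nonsingular square submatrices. ∎

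**Proposition 7.** *Every $(b,m,\ell)$-specification with $b\ge1$ has a solution whose realizer is a $(K,1)$-program with $\log K=O\big(\binom{m+b}{b}\,b\,(\ell+\log b)\big)$.*

*Proof.* We use Cooper's test points [9]. Over the integers, every inequality of $\Psi$ that involves $y$ is equivalent to $y\le\theta(\boldsymbol x)$ or to its negation, where $\theta$ is a term with one division. Let $\Theta$ consist of these terms and $0$.

For a fixed input, the values of $\Theta$ cut $\mathbb Z$ into intervals. On each interval, the truth of $\Psi$ depends only on $y\bmod M$. Hence, if a correct output exists, one has the form $r=\theta+j$ with $\theta\in\Theta$ and $|j|\le M$.

We use one case for each such $r$, with condition $\Psi[r/y]$, and let $C$ be the disjunction of the conditions. Then $K\le|\Theta|(2M+1)=\Delta^{O(S)}$, because $m,b\le S$. ∎

For $b=0$, the same argument with $\Psi=\Phi$ and $M=1$ gives $K\le3(m+1)$.

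### B. Lower Bound

To match Proposition 7, the $b$ uncomputables must generate about $m^b$ long moduli. This leaves no variables for the several products of Example 2. We therefore replace squaring by a task that needs one product at a time: writing $x$ as a two-digit number modulo many moduli simultaneously.

**Proposition 8.** *Let $b\ge1$, $N:=\lfloor m/(2b+2)\rfloor^b\ge8$ and $\ell\ge100\log^2N$. There is a total $(b,m,\ell)$-specification with one input such that*

1. *it is realized by a $(1,2N)$-program, and*
2. *every $(K,s)$-program realizing it with $s\le N/4$ has $K\ge2^{N\ell/40}$.*

*Proof.* Let $B:=\lfloor m/(2b+2)\rfloor$, $\tau:=\lfloor\ell/9\rfloor$ and $T:=2^\tau$. Then $\tau>10\log^2N$ and $\tau\ge\ell/10$. In particular, $T>2N+1$.

*The moduli.* Call a positive integer *smooth* if all its prime factors are at most $N$. We claim that there is an integer $q_0\in[T^8,2T^8)$ such that none of the numbers $q_j:=q_0+j$, for $0\le j<N$, has a smooth divisor above $T$.

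We use Rankin's method [10]. Put $\eta:=1/(2\log N)$, so that $p^\eta\le\sqrt2$ for $p\le N$, and $T^\eta>N^5$. Then

$$\sum_{d>T,\ d\text{ smooth}}\frac1d\ \le\ T^{-\eta}\prod_{p\le N,\ p\text{ prime}}\Big(1-\frac{\sqrt2}{p}\Big)^{-1}\ \le\ 4\,T^{-\eta}\prod_{i=3}^N\frac{i}{i-2}\ \le\ \frac{2}{N^3}.$$

A number with a smooth divisor above $T$ has a smooth divisor $d\in(T,NT]$. For uniformly random $q_0$, such a $d$ divides a given $q_j$ with probability at most $2/d$, because $d\le T^8$. The probability of failure is thus at most $4/N^2<1$, which proves the claim.

Write $q_j=\sigma_j\rho_j$, where $\sigma_j\le T$ is the largest smooth divisor. Then $\rho_j\ge T^7$, and $\rho_j$ is coprime to every $\sigma_i$. The $\rho_j$ are also pairwise coprime, since a prime above $N$ divides at most one of $N$ consecutive integers.

*The specification.* For a term $t$, let

$$\chi(t):=\neg(T^5\le y-t<q_0)\ \wedge\ \neg(T^5\le x-T^4y-t<q_0).$$

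We use the $b$ uncomputables $v,w_1,\dots,w_{b-1}$, and let $w_0$ stand for $0$. Put

$$\Phi:=\Big(\bigwedge_{i=1}^{b-1}\ \bigvee_{d=0}^{B-1}w_i=B(w_{i-1}+dv)\Big)\implies\bigwedge_{d=0}^{B-1}\chi(q_0v+w_{b-1}+dv).$$

There are $2B(b-1)+4B\le m$ atoms, and all constants are at most $3T^8\le2^\ell$ in absolute value.

Under the premise, the argument of $\chi$ ranges over exactly the products $q_jv$ with $0\le j<N$. So $y$ is correct for $x$ if and only if, for every $j$,

$$y\bmod q_j\notin[T^5,q_0)\quad\text{and}\quad(x-T^4y)\bmod q_j\notin[T^5,q_0).\tag{2}$$

*Totality and claim 1.* Let $\xi_j:=x\bmod q_j$ and $y_j:=\sigma_j\cdot(\xi_j\operatorname{div}(T^4\sigma_j))$. Then

$$0\le y_j<3T^4\le T^5\qquad\text{and}\qquad0\le\xi_j-T^4y_j<T^4\sigma_j\le T^5.$$

Choose constants $e_j$ congruent to 1 modulo $\rho_j$, and to 0 modulo all $\sigma_i$ and all $\rho_i$ with $i\ne j$. The term $y:=\sum_je_jy_j$ is congruent to $y_j$ modulo both $\rho_j$ and $\sigma_j$, hence modulo $q_j$. It therefore satisfies (2), and it has $2N$ divisions.

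*Claim 2.* Let $R$ be a $(K,s)$-program realizing $\Phi$. Put $k:=T^2$ and $L:=\operatorname{lcm}(q_0,\dots,q_{N-1})\ge T^{7N}$. By Proposition 3, $R$ is $k$-additive on some $X\subseteq\{0,\dots,L-1\}$ with

$$KT^{2s}\ge L/|X|.\tag{3}$$

By (2), both $R(x)$ and $x-T^4R(x)$ are congruent modulo $q_j$ to integers in $(-T^5,T^5)$. Let $\phi(x)\in\mathbb Z^{2N}$ list these integers for all $j$. The vector $\phi(x)$ determines $x$ modulo every $q_j$, so $\phi$ is injective on $X$.

The map $\phi$ is also $k$-additive on $X$. Indeed, take two $k$-tuples from $X$ with equal sums. They have equal sums of $R(x)$, and equal sums of $x-T^4R(x)$. So their sums in any coordinate of $\phi$ are congruent modulo the corresponding $q_j$. These sums differ by less than $2kT^5\le q_j$, and are therefore equal. Consequently,

$$\phi(X)\text{ has at most }kL\text{ distinct }k\text{-fold sums.}\tag{4}$$

Let $D\le2N$ be the dimension of the affine hull of $\phi(X)$. We distinguish two cases.

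Suppose that $D\le N$. The hull projects injectively onto some $D$ coordinates. Hence $|X|\le(2T^5)^N\le T^{6N}$, and $L/|X|\ge T^N$.

Suppose that $D>N$. We count sums by a triangulation, following Matolcsi and Ruzsa [11]. Triangulate the convex hull of $\phi(X)$ into $D$-dimensional simplices whose vertices are exactly the points of $\phi(X)$, for example by inserting the points in lexicographic order. There are at least $|X|/(D+1)$ simplices.

Each simplex yields $\binom{k-1}{D}$ distinct $k$-fold sums of its vertices in which every vertex occurs. Divided by $k$, these sums lie in the relative interior of the simplex, so different simplices yield different sums. Since $D+1\le T$, we have

$$\binom{k-1}{D}\ge\Big(\frac{T^2-1}{D}\Big)^D\ge T^{N+1}.$$

Thus there are at least $|X|T^N$ sums, and (4) gives $L/|X|\ge T^{N-2}$.

In both cases, (3) yields $K\ge T^{N-2-2s}$. For $s\le N/4$ and $N\ge8$, this is at least $T^{N/4}\ge2^{N\ell/40}$. ∎

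**Proposition 9 (Tight Bound).** *For every fixed $b\ge1$ there is $c_b>0$ such that the following holds for all sufficiently large $m$, all $\ell\ge100b^2\log^2m$ and all $1\le s\le c_bm^b$. With at most $s$ operations per witness, the worst-case number of cases needed for a $(b,m,\ell)$-specification is $2^{\Theta(m^b\ell)}$. It is attained by total specifications with one input.*

*Proof.* For fixed $b$, both $S$ and $N$ are $\Theta(m^b)$, and $\log N\le b\log m$. Apply Propositions 7 and 8. ∎

## V. Specifications with Unique Solutions

Hozzová and Bjørner [1] exploit uniquely determined outputs to bypass existential projection. We show that uniqueness for the whole specification also improves the worst case by an exponential. In this section the output may be a tuple $\boldsymbol y$.

**Proposition 10.** *Suppose that, for some integer $h$, every input has at most $h$ correct outputs. Then a solution can be computed in time $2^{|\Phi|^{O(1)}}$, using one division per output in each case. The algorithm and the bound do not depend on $h$.*

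*Proof.* Take $\Psi$ and $M$ from Proposition 6, adding an unused uncomputable if $b=0$. Call a rational vector or matrix *short* if its bit length is bounded by a fixed polynomial in $|\Phi|$. We show that every integer point $\boldsymbol z=(\boldsymbol x,\boldsymbol y)$ satisfying $\Psi$ has

$$\boldsymbol y=(E\boldsymbol x+\boldsymbol e)/c\tag{5}$$

for some short integral $E$, $\boldsymbol e$ and $c\ge1$.

Let $P$ be the polyhedron defined by the inequalities of $\Psi$ that are true at $\boldsymbol z$, together with the integer negations of the others. All these inequalities are short. Hence $P=\operatorname{conv}(V)+\operatorname{cone}(W)$ for finite sets $V,W$ of short vectors, regardless of the number of inequalities [8, Thm. 10.2]. We scale $W$ to be integral.

If $\boldsymbol w$ is a nonnegative integer combination of $W$, then $\boldsymbol z+M\boldsymbol w$ lies in $P$ and is congruent to $\boldsymbol z$ modulo $M$. It therefore satisfies $\Psi$.

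We claim that the rational span of $W$ contains no nonzero vector whose input part is zero. Otherwise, a multiple of that vector can be written as $\boldsymbol w^+-\boldsymbol w^-$, where $\boldsymbol w^+\ne\boldsymbol w^-$ are nonnegative integer combinations of $W$. The points

$$\boldsymbol z+M\big(j\boldsymbol w^++(h-j)\boldsymbol w^-\big),\qquad j=0,\dots,h,$$

would then give $h+1$ correct outputs for one input.

So there is a matrix $G$ that maps the input part of every vector in $W$ to its output part. We can take $G$ short, by applying Cramer's rule to a basis chosen from $W$. The linear map $(\boldsymbol x,\boldsymbol y)\mapsto\boldsymbol y-G\boldsymbol x$ vanishes on $W$. Its value at $\boldsymbol z$ is thus a convex combination of its values on $V$, and has norm at most $2^{|\Phi|^{O(1)}}$. Let $c$ be the least common denominator of $G$, and put $E:=cG$ and $\boldsymbol e:=c\boldsymbol y-E\boldsymbol x$. This proves (5).

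The algorithm enumerates all short $E,\boldsymbol e,c$. For each choice it emits the witness $\boldsymbol r:=(E\boldsymbol x+\boldsymbol e)\operatorname{div}c$ with the condition $\Psi[\boldsymbol r/\boldsymbol y]$. It returns the disjunction of the conditions as $C$. ∎

**Remark 11.** Exponentially many cases remain necessary for such witnesses. In Example 2, fix $q$ to be an odd prime $p$ with $n$ bits, and also require $0\le y<p$. The output is now unique, and the proof of (1) gives $(K2^s)^2\ge p/4$.

## VI. Minimizing the Number of Cases

The worst-case bounds leave room for an algorithm that returns as few cases as possible on each given specification. For witnesses with one division, as used in Propositions 7 and 10, no such algorithm exists.

**Proposition 12.** *It is undecidable whether a total specification with one output and two uncomputables is realized by a single witness with at most one division and no branching.*

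*Proof.* By Matiyasevich's theorem [12], it is undecidable whether a system of equations of the forms $\nu_i=1$, $\nu_i+\nu_j=\nu_k$ and $\nu_i\nu_j=\nu_k$ has a solution in positive integers. Given such a system, we encode its unknowns in the coefficients of the witness $r$.

The input space has one coordinate for each of the unit vectors $\mathbf h,\mathbf e,\mathbf n_i,\mathbf d_i$. A *product triple* is $(\mathbf n_i,\mathbf e,\mathbf d_i)$ for any $i$, or $(\mathbf n_i,\mathbf d_j,\mathbf d_k)$ for an equation $\nu_i\nu_j=\nu_k$. We say that $r$ *has a gap* on a set of inputs if it takes none of the values $1,2,3$ there. We impose the following requirements.

- (a) $r(t\mathbf h)=t\operatorname{div}2$ for all $t\in\mathbb Z$.
- (b) $r(-\mathbf v)<0$ for each $\mathbf v$ among $\mathbf n_i$, $\mathbf e$, $\mathbf d_i$, $\mathbf h-\mathbf e$ and $\mathbf h-\mathbf d_i$.
- (c) $r$ vanishes on $\mathbb Z(\mathbf n_i-2\mathbf h)$ for each equation $\nu_i=1$, and on $\mathbb Z(\mathbf n_i+\mathbf n_j-\mathbf n_k)$ for each equation $\nu_i+\nu_j=\nu_k$.
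- (d) $r$ has a gap on $\mathbb Z(8\mathbf h)+\mathbb Z(4\mathbf n_i)$ for each $i$.
- (e) $r$ has a gap on $\mathbb Z(8\mathbf h+\mathbf p)+\mathbb Z(4\mathbf n+\mathbf q)$ for each product triple $(\mathbf n,\mathbf p,\mathbf q)$.
- (f) $r$ has a gap on $-4\mathbf n+\mathbb N(8\mathbf h)+\mathbb N(8\mathbf h+\mathbf p)$ for each product triple $(\mathbf n,\mathbf p,\mathbf q)$.

Each requirement is an implication with a premise $\boldsymbol x=\mathbf v_0+u_1\mathbf v_1+u_2\mathbf v_2$, supplemented in (f) by $u_1,u_2\ge0$. The conclusion of (a) can be written as $0\le u_1-2y\le1$. So the conjunction of the requirements is a specification with two uncomputables.

*From a witness to a solution.* A witness with at most one division has the form $\lambda(\boldsymbol x)+c\cdot(\mu(\boldsymbol x)\operatorname{div}d)$, with $\lambda,\mu$ integer affine and $c\in\mathbb Z$. The number $r(2\mathbf h)-2r(\mathbf h)+r(\mathbf 0)$ is a multiple of $c$, and it equals 1 by (a). Hence $c=\pm1$. Since $-(\mu\operatorname{div}d)=(d-1-\mu)\operatorname{div}d$, we can write

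$$r(\boldsymbol x)=\lfloor a(\boldsymbol x)+\beta\rfloor$$

for a rational linear form $a$ and a rational number $\beta$. By (a), $0\le\beta<1$ and $a(\mathbf h)=1/2$. Having a gap now means that $a$ avoids the interval $I:=[1-\beta,4-\beta)$.

Put $\nu_i:=a(\mathbf n_i)$. By (b), the $\nu_i$ are positive, and $a(\mathbf e)$ and all $a(\mathbf d_i)$ lie in $(0,1/2)$. By (c), the $\nu_i$ satisfy the linear equations of the system.

We use the following observation. If $\gamma\in[4,5)$ and $\gamma'$ are rational and $\mathbb Z\gamma+\mathbb Z\gamma'$ avoids $I$, then $\gamma'\in\mathbb Z\gamma$. Indeed, this group is generated by $\gamma/j$ for some integer $j\ge1$. If $j\ge2$, the generator is smaller than 3, and the group meets $I$. Applied to (d), the observation shows that every $\nu_i$ is an integer.

Let $\nu,p,q$ be the values of $a$ on a product triple. By (f), the numbers

$$-4\nu+4(\nu-j)+(4+p)j=jp,\qquad j=0,\dots,\nu,$$

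avoid $I$. They start below $I$ and increase in steps smaller than $1/2$, so $\nu p<1$. By (e) and the observation, $4\nu+q$ is an integer multiple of $4+p$. So is

$$(4\nu+q)-\nu(4+p)=q-\nu p.$$

This number has absolute value less than 1, and hence $q=\nu p$.

It follows that $a(\mathbf d_i)=\nu_ia(\mathbf e)$ for every $i$, and that $a(\mathbf d_k)=\nu_ia(\mathbf d_j)$ for every product equation. Since $a(\mathbf e)>0$, we obtain $\nu_k=\nu_i\nu_j$. So the system has a solution.

*From a solution to a witness.* Let $\varepsilon:=1/(4\max_i\nu_i)$. Define $a(\mathbf h):=1/2$, $a(\mathbf e):=\varepsilon$, $a(\mathbf n_i):=\nu_i$ and $a(\mathbf d_i):=\nu_i\varepsilon$. The witness $r:=\lfloor a(\boldsymbol x)\rfloor$ has one division and satisfies (a)–(c).

On each product triple, the values of $a$ satisfy $q=\nu p\le1/4$. So the values of $a$ in (d) and (e) form the groups $4\mathbb Z$ and $(4+p)\mathbb Z$, which avoid $[1,4)$. The values in (f) are $4(i-\nu)+jp$ with $0\le j\le i$. They are at most $\nu p<1$ if $i\le\nu$, and at least 4 otherwise. So $r$ meets all the requirements.

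*Totality.* Whether the specification is total is a sentence of Presburger arithmetic, and hence decidable. If it is not total, no witness meets all the requirements, and the system has no solution. A decision procedure for total specifications would therefore decide solvability of the system. ∎

## VII. Related Work

*Synthesis.* Uncomputable symbols were introduced for saturation-based synthesis in [2], and the completeness of that approach for realizable specifications is studied in [13]. We follow the formulation of [1]. Witness extraction for LIA is developed in [14]. Caulfield et al. [15] prove that syntax-guided synthesis is undecidable over uninterpreted functions, using specifications that invoke the unknown function several times. Proposition 12 needs one invocation and no uninterpreted functions.

The closest bounds are those of Akshay et al. [3], for quantifier-free Presburger specifications without uncomputables. They construct circuits of exponential size. They also prove an exponential lower bound on circuit size, by bounding the period of a circuit in terms of its divisors. Their construction tries exponentially many affine candidates in turn. Proposition 4 shows that no construction of this form extends to uncomputables, while Proposition 10 recovers it when the number of correct outputs is bounded. Our lower bounds do not charge for constants or conditions.

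*Projections.* Haase [5] constructs short existential formulas with doubly exponential period, and Example 2 uses the same kind of bounded multiplication. Haase et al. [4] eliminate one quantifier block in exponential time and show that an exponential blow-up is unavoidable. These results concern the description of a definable set. Ours concern selecting one point from each fibre of such a set, and they hold for every possible selection.

*Computing with division.* Lower bounds for programs with integer division include [16] and [17]. In particular, Just, Meyer auf der Heide and Wigderson [16] bound computation trees with division by constants by finding arithmetic progressions in the sets they recognize. We use the additive structure of the returned values instead. Freiman homomorphisms and the triangulation count are standard tools of additive combinatorics [6], [11]. To our knowledge, the trade-off of Proposition 4 and the tight bound of Proposition 9 are new.

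## VIII. Conclusions

In LIA, synthesis with uncomputable symbols needs doubly exponentially many cases as long as witnesses contain subexponentially many divisions and branchings. For one output, $b$ uncomputables and sufficiently long coefficients, Cooper-style witnesses give $2^{\Theta(m^b\ell)}$ cases. Allowing up to $c_bm^b$ operations per witness does not improve this order. With one division per witness, the optimum for an individual specification is not computable.

Two kinds of improvement remain possible. One is to exploit uniqueness, which saves an exponential. The other is to extract witnesses that treat many moduli at once, as in Remark 5 and the first claim of Proposition 8. It would be useful to identify the specifications for which model-based projection can produce such witnesses.

## References

[1] P. Hozzová and N. Bjørner. Synthesiz3 This: an SMT-based approach for synthesis with uncomputable symbols. *FMCAD*, 2025.

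[2] P. Hozzová, L. Kovács, C. Norman, and A. Voronkov. Program synthesis in saturation. *CADE*, 2023.

[3] S. Akshay, A. R. Balasubramanian, S. Chakraborty, and G. Zetzsche. Presburger functional synthesis: complexity and tractable normal forms. *KR*, 2025. arXiv:2508.07207.

[4] C. Haase, S. N. Krishna, K. Madnani, O. S. Mishra, and G. Zetzsche. An efficient quantifier elimination procedure for Presburger arithmetic. *ICALP*, 2024. arXiv:2405.01183.

[5] C. Haase. Subclasses of Presburger arithmetic and the weak EXP hierarchy. *CSL-LICS*, 2014.

[6] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[7] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34, 1986.

[8] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[9] D. C. Cooper. Theorem proving in arithmetic without multiplication. *Machine Intelligence*, 7, 1972.

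[10] R. A. Rankin. The difference between consecutive prime numbers. *Journal of the London Mathematical Society*, 13, 1938.

[11] M. Matolcsi and I. Z. Ruzsa. Sumsets and the convex hull. In *Additive Number Theory*. Springer, 2010.

[12] Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[13] M. Hajdu, P. Hozzová, L. Kovács, and E. M. Wagner. Completeness of synthesis under realizability assumptions using superposition. arXiv:2605.19683, 2026.

[14] V. Kuncak, M. Mayer, R. Piskac, and P. Suter. Complete functional synthesis. *PLDI*, 2010.

[15] B. Caulfield, M. N. Rabe, S. A. Seshia, and S. Tripakis. What's decidable about syntax-guided synthesis? arXiv:1510.08393, 2015.

[16] B. Just, F. Meyer auf der Heide, and A. Wigderson. On computations with integer division. *RAIRO Informatique Théorique et Applications*, 23(1):101–111, 1989.

[17] L. van den Dries and Y. N. Moschovakis. Arithmetic complexity. *ACM Transactions on Computational Logic*, 10(1), 2009.
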